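# Continuous Dependence and Optimal Control for Variational–Hemivariational Inequalities with Unilateral Constraints, without Mosco Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dependence on the constraint set for elliptic variational–hemivariational inequalities with a strongly monotone Lipschitz operator, under the usual smallness condition. We first show that the solutions converge strongly for all loads if and only if the sets converge in the sense of Mosco. The main result concerns an arbitrary sequence of unilateral sets containing the origin in a separable space. It assumes that the operator is local, in a sense made precise below, and that the nonsmooth terms are compact. Along a subsequence, the solutions then converge weakly, for all loads, to the solution of an inequality in which the constraint is replaced by a convex integral functional. The operator need not be linear or have a potential. The convergence is strong exactly when the new functional vanishes at the limit. We apply this to a frictional contact problem whose contact surface has a Lipschitz normal and does not touch the clamped boundary. There, arbitrary gaps produce a normal compliance law in the limit. For monotone lower semicontinuous gap costs and weakly lower semicontinuous state costs, an optimal gap exists without compactness of the admissible gaps.

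**Keywords** Continuous dependence · Optimal control · Variational–hemivariational inequality · Mosco convergence · Varying obstacles

**Mathematics Subject Classification** 47J20 · 49J40 · 49J45 · 74M10 · 74M15

## 1 Introduction

This paper describes the limit of the solutions of a variational–hemivariational inequality when its constraint sets vary and are not assumed to converge. The question arises in optimal control, where a minimizing sequence of obstacles has no reason to converge, and in contact with a rough foundation.

Let $X$ be a reflexive Banach space. We are given an operator $A\colon X\to X^*$, a function $\varphi\colon X\times X\to\mathbb R$ that is convex in its second variable, and a locally Lipschitz function $j\colon X\to\mathbb R$.

**Problem 1** Given $f\in X^*$ and a proper, convex, lower semicontinuous function $\Psi\colon X\to\mathbb R\cup\{+\infty\}$, find $u\in\operatorname{dom}\Psi$ such that
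$$\langle Au,v-u\rangle+\varphi(u,v)-\varphi(u,u)+j^0(u;v-u)+\Psi(v)-\Psi(u)\ge\langle f,v-u\rangle\quad\forall v\in X.$$

We denote the solution by $u(\Psi,f)$. If $\Psi$ is the indicator function $I_K$ of a closed convex set $K$, we write $u(K,f)$.

Jiang and Zeng [13, Theorem 11] proved that $u(K_n,f_n)\to u(K,f)$ if $f_n\to f$, the sets $K_n$ converge to $K$ in the sense of Mosco, and $\varphi$ and $j^0$ satisfy two weak upper semicontinuity conditions. Xiao and Sofonea [18, Theorem 7] allow $A$, $\varphi$ and $j$ to vary as well, but keep Mosco convergence and conditions of the same type. See also [12,19]. In these results the limit is again a constraint set.

For minimum problems with obstacles, it has long been known that a new integral term can appear when Mosco convergence fails. See Carbone and Colombini [5], Dal Maso and Longo [11], Attouch and Picard [3], Cioranescu and Murat [7], and, for vector-valued functions, Dal Maso, Defranceschi and Vitali [10]. The general compactness theorems of that theory rest on Γ-convergence of an energy. Problem 1 has no energy in general, because $A$ need not have a potential and $\varphi$ depends on the solution. For monotone operators, convergence of scalar unilateral problems is studied in [9], and Dirichlet problems for systems in arbitrarily varying domains in [6]. We have not found in the literature a compactness theorem for arbitrary obstacles in the absence of an energy.

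Our results are as follows. All of them assume that $A$ is strongly monotone and Lipschitz and that the usual smallness condition holds; see (1)–(4).

- Theorem 5 removes the two semicontinuity conditions from the theorem of Jiang and Zeng and proves the converse. Thus, no hypothesis weaker than Mosco convergence can give strong convergence for all loads.
- Theorem 9, the main result, removes Mosco convergence itself for unilateral sets. It assumes that $X$ is separable, that $A$ is local and that the nonsmooth terms are compact; see (6)–(8). Every sequence of such sets has a subsequence along which $u(K_n,f_n)\rightharpoonup u(\Psi,f)$ whenever $f_n\to f$, where $\Psi$ is a convex integral functional. The convergence is strong if and only if $\Psi$ vanishes at the limit. Mosco convergence is exactly the case in which $\Psi$ is an indicator function.
- Theorem 13 gives the resulting relaxation of the optimal control problem. Theorems 16 and 18 treat the contact problem of [13,14], under the geometric condition (19), with arbitrary measurable gaps. The second of these yields a classical optimal gap for costs that are monotone in the gap and suitably lower semicontinuous.

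The identification of a limit operator from countably many loads and a localized monotonicity inequality is a method of H-convergence [16]; compare [6]. Here we apply it to the reactions of the constraints. The reactions are scalar measures, and every monotone relation on the real line is contained in the subdifferential of a convex function. This is why the new term has a convex potential even when $A$ has none. Example 12 shows that this fails for general convex sets.

Section 2 fixes the notation, and Sect. 3 recalls the solvability of the inequality. Section 4 contains the dependence results, Sect. 5 the control problem, and Sect. 6 the contact problem.

## 2 Preliminaries

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$, and "l.s.c." means lower semicontinuous. The symbols $j^0(u;v)$ and $\partial j(u)$ stand for Clarke's directional derivative and generalized gradient [8]. The function $j^0(u;\cdot)$ is sublinear and continuous, and its convex subdifferential at $0$ is $\partial j(u)$. We write $\partial_2\varphi(u,u)$ for the subdifferential of $\varphi(u,\cdot)$ at $u$.

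We use the following facts of convex analysis in Banach spaces.

- A finite convex l.s.c. function is continuous and subdifferentiable.
- The subdifferential sum rule holds if all the summands but one are finite and continuous.
- The subdifferential of a proper convex l.s.c. function has a strongly closed graph, and it determines the function up to an additive constant [17].

**Definition 2** Let $K_n\subset X$ be nonempty, closed and convex. Their lower limit is the closed convex set
$$\operatorname{Li}K_n=\{v\in X\mid \operatorname{dist}(v,K_n)\to0\}.$$
The sets $K_n$ converge to a nonempty set $K$ in the sense of Mosco [15] if

(m1) $K\subset\operatorname{Li}K_n$;

(m2) $v\in K$ whenever $n_1<n_2<\cdots$, $v_k\in K_{n_k}$ and $v_k\rightharpoonup v$.

In that case $K=\operatorname{Li}K_n$.

## 3 Existence and Uniqueness Result

The following hypotheses are used throughout. The inequalities are required for all values of the variables, with $\alpha_A>0$ and all the other constants nonnegative.

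$$\langle Au_1-Au_2,u_1-u_2\rangle\ge\alpha_A\|u_1-u_2\|^2,\qquad \|Au_1-Au_2\|\le L_A\|u_1-u_2\|. \tag{1}$$

$$\begin{cases}\text{(a) }\varphi(u,\cdot)\text{ is convex and l.s.c.};\\ \text{(b) }\varphi(u_1,v_2)-\varphi(u_1,v_1)+\varphi(u_2,v_1)-\varphi(u_2,v_2)\le\alpha_\varphi\|u_1-u_2\|\|v_1-v_2\|;\\ \text{(c) }\varphi(0,\cdot)\text{ is bounded on bounded sets.}\end{cases}\tag{2}$$

$$\begin{cases}\text{(a) }j\text{ is locally Lipschitz and }\|\xi\|\le c_0+c_1\|u\|\text{ for }\xi\in\partial j(u);\\ \text{(b) }j^0(u_1;u_2-u_1)+j^0(u_2;u_1-u_2)\le\alpha_j\|u_1-u_2\|^2.\end{cases}\tag{3}$$

$$m:=\alpha_A-\alpha_\varphi-\alpha_j>0.\tag{4}$$

These are the standing hypotheses of [13], except that (2)(c) replaces the stronger requirement there that $\varphi(u,\cdot)$ be positively homogeneous. Put
$$N(u)=\partial_2\varphi(u,u)+\partial j(u),\qquad T(u)=Au+N(u).$$

**Lemma 3** *Assume (1)–(4).*

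(a) *The map $T$ has nonempty values and is bounded on bounded sets. Moreover,*
$$\langle t_1-t_2,u_1-u_2\rangle\ge m\|u_1-u_2\|^2\quad\text{for }t_i\in T(u_i).\tag{5}$$

(b) *An element $u$ solves Problem 1 if and only if $f\in T(u)+\partial\Psi(u)$.*

(c) *If $u_1,u_2$ solve Problem 1 with the same $\Psi$ and with loads $f_1,f_2$, then $\|u_1-u_2\|\le\|f_1-f_2\|/m$.*

*Proof* The values are nonempty by the facts recalled in Sect. 2. If $\eta\in\partial_2\varphi(u,u)$ and $\|w\|\le1$, then (2)(b) gives
$$\langle\eta,w\rangle\le\varphi(u,u+w)-\varphi(u,u)\le\varphi(0,u+w)-\varphi(0,u)+\alpha_\varphi\|u\|.$$
With (1), (2)(c) and (3)(a), this proves boundedness.

For $\eta_i\in\partial_2\varphi(u_i,u_i)$, add the two subgradient inequalities and use (2)(b) with $v_i=u_i$. This gives $\langle\eta_1-\eta_2,u_1-u_2\rangle\ge-\alpha_\varphi\|u_1-u_2\|^2$. The same argument with (3)(b) applies to $\partial j$, and (5) follows.

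Problem 1 says that $u$ minimizes the convex function
$$v\mapsto\langle Au-f,v\rangle+\varphi(u,v)+j^0(u;v-u)+\Psi(v).$$
Hence (b) is the sum rule. Part (c) follows from (b), (5) and the monotonicity of $\partial\Psi$. □

The next result is due to Migórski, Ochal and Sofonea [14, Theorem 18]; see also [18, Theorem 6].

**Theorem 4** *Assume (1)–(4). For every nonempty closed convex set $K\subset X$ and every $f\in X^*$, the solution $u(K,f)$ exists and is unique.*

We shall often use the following consequence of Lemma 3(b): if $v\in K$ and $t\in T(v)$, then $u(K,t)=v$.

## 4 Continuous Dependence

We begin with general convex sets. The sufficiency part of the next theorem adapts the argument of Mosco [15]. For projections in a Hilbert space, the equivalence is classical [2].

**Theorem 5** *Assume (1)–(4), and let $K_n\subset X$ be nonempty, closed and convex. The following statements are equivalent.*

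(a) *The sets $K_n$ converge in the sense of Mosco to a nonempty set $K$.*

(b) *The sequence $u(K_n,f)$ converges strongly for every $f$ in a dense subset of $X^*$.*

*If they hold, then $u(K_n,f_n)\to u(K,f)$ whenever $f_n\to f$.*

*Proof* Assume (a), and let $f_n\to f$. Put $u_n=u(K_n,f_n)$ and $u=u(K,f)$. Choose $t_n\in T(u_n)$ and $t\in T(u)$ with $f_n-t_n\in\partial I_{K_n}(u_n)$ and $f-t\in\partial I_K(u)$.

Take $v_n\in K_n$ with $v_n\to u$, and take $s_n\in T(v_n)$. Since $v_n=u(K_n,s_n)$, Lemma 3 shows that $u_n$ and $t_n$ are bounded. By (5),
$$m\|u_n-u\|^2\le\langle t_n-f_n,u_n-v_n\rangle+\langle t_n-f_n,v_n-u\rangle+\langle f_n-f,u_n-u\rangle+\langle f-t,u_n-u\rangle .$$
The first term on the right is nonpositive, and the next two tend to zero. The upper limit of the last term is nonpositive, because all weak cluster points of $u_n$ lie in $K$. Hence $u_n\to u$.

Now assume (b). By Lemma 3(c), $u(K_n,f)$ has a strong limit $u_f$ for every $f\in X^*$. Thus $K=\operatorname{Li}K_n$ contains every $u_f$, and (m1) holds.

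Let $v_k\in K_{n_k}$ with $v_k\rightharpoonup v$. Choose $s_k\in T(v_k)$ and put $C=\sup_k\|s_k\|<\infty$. Fix $f$, put $w_k=u(K_{n_k},f)$, and choose $t_k\in T(w_k)$ with $f-t_k\in\partial I_{K_{n_k}}(w_k)$. Then
$$\langle f,v_k-w_k\rangle\le\langle t_k,v_k-w_k\rangle\le C\|v_k-w_k\|-m\|v_k-w_k\|^2\le\frac{C^2}{4m}.$$
In the limit, $\langle f,v\rangle\le\sup_{w\in K}\langle f,w\rangle+C^2/(4m)$. The constant $C$ does not depend on $f$. Replacing $f$ by $sf$ and letting $s\to\infty$, we obtain $\langle f,v\rangle\le\sup_{w\in K}\langle f,w\rangle$ for all $f$. By separation, $v\in K$. □

**Remark 6** Theorem 5 implies Theorems 11, 12, 14 and 17 of [13], without hypotheses (9), (10) and (17) of that paper.

We now turn to sequences that need not converge. Unilateral constraints are described by the following structure. In Sect. 6, $S$ will be the contact surface, $\rho v$ the normal displacement, and $M_\psi$ the multiplication by $\psi$.

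$$\begin{cases}X\text{ is separable, }X_0\subset X\text{ is a dense subspace, }S\text{ is a compact metric space,}\\ \rho\colon X_0\to C(S)\text{ is linear, }\mathcal D\text{ is a dense subset of }C(S;[0,1]),\text{ and}\\ \text{(a) }\rho\theta=1\text{ for some }\theta\in X_0;\\ \text{(b) there is }c_\rho\text{ such that each }v\in X_0\text{ admits }\hat v\in X_0\text{ with }\rho\hat v\ge|\rho v|,\ \|\hat v\|\le c_\rho\|v\|;\\ \text{(c) each }\psi\in\mathcal D\text{ admits }M_\psi\in\mathcal L(X)\text{ with }M_\psi X_0\subset X_0\text{ and }\rho M_\psi v=\psi\,\rho v\text{ on }X_0.\end{cases}\tag{6}$$

A functional $\lambda\in X^*$ is called *positive* if $\langle\lambda,v\rangle\ge0$ for all $v\in X_0$ with $\rho v\ge0$. The positive functionals form a weakly closed convex cone.

**Lemma 7** *Assume (6), and let $\lambda$ be positive. There is a unique finite nonnegative Borel measure $\mu=\hat\lambda$ on $S$ such that*
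$$\langle\lambda,v\rangle=\int_S\rho v\,d\mu\quad\text{for all }v\in X_0.$$
*The map $\rho$ extends uniquely to a bounded linear operator $\rho_\mu\colon X\to L^1(\mu)$, and $\rho_\mu M_\psi v=\psi\,\rho_\mu v$ for all $v\in X$ and $\psi\in\mathcal D$.*

*Proof* The space $\rho(X_0)$ contains $\rho M_\psi\theta=\psi$ for every $\psi\in\mathcal D$, so it is dense in $C(S)$. Testing $\lambda$ with $\|\rho v\|_\infty\theta\pm v$ gives $|\langle\lambda,v\rangle|\le\langle\lambda,\theta\rangle\|\rho v\|_\infty$. Hence $\rho v\mapsto\langle\lambda,v\rangle$ is well defined and has a unique continuous extension to $C(S)$.

The extension is positive. Indeed, if $\rho v_k\to h\ge0$ uniformly, then $\rho(v_k+\varepsilon_k\theta)\ge0$ for some $\varepsilon_k\to0$. The Riesz theorem now gives $\mu$. Finally,
$$\int_S|\rho v|\,d\mu\le\langle\lambda,\hat v\rangle\le c_\rho\|\lambda\|\|v\|\quad\text{for }v\in X_0,$$
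and the remaining assertions follow by density. □

**Definition 8** (a) A closed convex set $K\subset X$ is *unilateral* if it has the following three properties:

- $0\in K$;
- $u-v\in K$ for all $u\in K$ and all $v\in X_0$ with $\rho v\ge0$;
- $u+M_\psi(v-u)\in K$ for all $u,v\in K$ and $\psi\in\mathcal D$.

(b) A *compliance functional* is a function of the form
$$\Psi(v)=\int_S G\big(x,\rho_\mu v(x)\big)\,d\mu(x),\qquad v\in X.$$
Here $\mu=\hat\lambda$ for some positive $\lambda$, and $G\colon S\times\mathbb R\to[0,+\infty]$ is a Borel function such that each $G(x,\cdot)$ is convex, l.s.c., nondecreasing and zero on $(-\infty,0]$.

The last property in (a) is an abstract form of the $C^1$-convexity of [10]. A compliance functional is convex and satisfies $\Psi\ge\Psi(0)=0$. It is l.s.c. by Fatou's lemma.

Two more hypotheses are needed. Call a weakly convergent sequence $u_n$ *balanced* if $Au_n+\lambda_n$ converges strongly for some positive functionals $\lambda_n$. The locality of $A$ is expressed by

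$$\begin{cases}\text{if }u_n\rightharpoonup u\text{ and }v_n\rightharpoonup v\text{ are balanced, then }Au_n\rightharpoonup Au\text{ and, for all }\psi\in\mathcal D,\\ \liminf\langle Au_n-Av_n,M_\psi(u_n-v_n)\rangle\ge\langle Au-Av,M_\psi(u-v)\rangle.\end{cases}\tag{7}$$

The compactness of the nonsmooth terms is expressed by

$$\text{if }u_n\rightharpoonup u\text{ and }\zeta_n\in N(u_n),\text{ then a subsequence of }\zeta_n\text{ converges strongly to an element of }N(u).\tag{8}$$

Section 6 verifies (6)–(8) for nonlinear elasticity with friction.

**Theorem 9** *Assume (1), (6) and (7), and let $K_n$ be any sequence of unilateral sets. There exist a subsequence, not relabelled, and a compliance functional $\Psi$ such that the following statements hold for all $\varphi$ and $j$ satisfying (2)–(4) and (8).*

(i) *For every $f\in X^*$, Problem 1 has a unique solution $u(\Psi,f)$, and*
$$f_n\to f\quad\Longrightarrow\quad u(K_n,f_n)\rightharpoonup u(\Psi,f).$$

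(ii) *We have $\{\Psi=0\}=\operatorname{Li}K_n$. The convergence in (i) is strong if and only if $\Psi(u(\Psi,f))=0$.*

(iii) *The subsequence converges in the sense of Mosco to a set $K$ if and only if $\Psi=I_K$.*

*Proof* We construct $\Psi$ from the problem with $\varphi=j=0$, and restore these terms in Step 5.

*Step 1. The limit of the solution maps.* Let $R_nf$ be the solution $u$ of $Au+\partial I_{K_n}(u)\ni f$. The maps $R_n$ are Lipschitz with constant $1/\alpha_A$, and $R_n(A0)=0$. Since $X^*$ is separable, we can fix a dense sequence $(e_k)_{k\ge0}$ in $X^*$ with $e_0=A0$.

A diagonal argument gives a subsequence along which $R_ne_k$ converges weakly for every $k$. By the uniform Lipschitz bound, there is a Lipschitz map $R\colon X^*\to X$ such that
$$R_nf_n\rightharpoonup Rf\quad\text{whenever }f_n\to f.\tag{9}$$

The reaction $\lambda_n(f)=f-AR_nf$ belongs to $\partial I_{K_n}(R_nf)$. It is positive, because $R_nf-v\in K_n$ for all $v\in X_0$ with $\rho v\ge0$. Thus the sequence $R_nf$ is balanced, and (7) yields
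$$\lambda_n(f)\rightharpoonup\lambda(f):=f-ARf.\tag{10}$$
In particular, $\lambda(f)$ is positive.

*Step 2. Localized monotonicity.* Fix $f,f'\in X^*$ and $\psi\in\mathcal D$, and put $u_n=R_nf$ and $u_n'=R_nf'$. The elements $u_n+M_\psi(u_n'-u_n)$ and $u_n'+M_\psi(u_n-u_n')$ belong to $K_n$. Test the two variational inequalities with them and add. We get
$$\langle Au_n-Au_n',M_\psi(u_n-u_n')\rangle\le\langle f-f',M_\psi(u_n-u_n')\rangle.$$
Taking the lower limit and using (7), we obtain
$$\langle\lambda(f)-\lambda(f'),M_\psi(Rf-Rf')\rangle\ge0.\tag{11}$$

*Step 3. A pointwise monotone relation.* Put
$$\lambda^k=\lambda(e_k),\qquad a_k=\frac{2^{-k}}{1+\|\lambda^k\|},\qquad \lambda_*=\sum_{k\ge0}a_k\lambda^k,\qquad \mu=\hat\lambda_*.$$
Since $\lambda_*-a_k\lambda^k$ is positive, Lemma 7 gives $a_k\hat\lambda^k\le\mu$. Therefore $\hat\lambda^k=l_k\mu$ for a bounded Borel function $l_k\ge0$. By the density of $X_0$,
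$$\langle\lambda^k,v\rangle=\int_Sl_k\,\rho_\mu v\,d\mu\quad\text{for all }v\in X.\tag{12}$$

Let $y_k$ be a real-valued Borel representative of $\rho_\mu Re_k$. Since $Re_0=0$ and $\lambda^0=0$, we take $y_0=l_0=0$. By (11) and (12),
$$\int_S\psi\,(l_k-l_i)(y_k-y_i)\,d\mu\ge0\quad\text{for all }\psi\in\mathcal D.$$
This extends to all continuous $\psi\ge0$, so $(l_k-l_i)(y_k-y_i)\ge0$ $\mu$-a.e. There are only countably many pairs $(i,k)$. After setting all the $y_k$ and $l_k$ equal to zero on one Borel null set, we therefore have
$$\big(l_k(x)-l_i(x)\big)\big(y_k(x)-y_i(x)\big)\ge0\quad\text{for all }x\in S\text{ and all }i,k.\tag{13}$$

*Step 4. Construction of $\Psi$.* Define Borel functions with values in $[0,+\infty]$ by
$$b(x,s)=\sup_k\ l_k(x)\,\mathbf 1_{\{y_k(x)<s\}},\qquad G(x,t)=\int_{-\infty}^tb(x,s)\,ds.$$
The function $b(x,\cdot)$ is nondecreasing. By (13), for each $i$,
$$b(x,s)\le l_i(x)\ \text{ if }s\le y_i(x),\qquad b(x,s)\ge l_i(x)\ \text{ if }s>y_i(x).$$
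The case $i=0$ shows that $b(x,s)=0$ for $s\le0$. Hence $G(x,\cdot)$ is convex, nondecreasing and zero on $(-\infty,0]$. It is left continuous by monotone convergence, and so it is l.s.c. Let $\Psi$ be the compliance functional defined by $\mu$ and $G$.

The bounds on $b$ give $G(x,y_i(x))\le l_i(x)\,y_i(x)^+$, which is $\mu$-integrable. They also give
$$G(x,t)\ge G(x,y_i(x))+l_i(x)\big(t-y_i(x)\big)\quad\text{for all }t\in\mathbb R.$$
Put $t=\rho_\mu v(x)$ and integrate. By (12), we find that $e_i-ARe_i\in\partial\Psi(Re_i)$.

The $e_i$ are dense, $A$ and $R$ are continuous, and the graph of $\partial\Psi$ is closed. Hence $f-ARf\in\partial\Psi(Rf)$ for every $f$. By strong monotonicity,
$$u=Rf\quad\Longleftrightarrow\quad f\in Au+\partial\Psi(u).\tag{14}$$

*Step 5. Proof of (i).* Let $f_n\to f$ and $u_n=u(K_n,f_n)$. For $t_0\in T(0)$ we have $u(K_n,t_0)=0$, so $u_n$ is bounded by Lemma 3(c). By Lemma 3(b),
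$$u_n=R_n(f_n-\zeta_n)\quad\text{for some }\zeta_n\in N(u_n).$$
By (8), every subsequence has a further subsequence along which $u_n\rightharpoonup u$ and $\zeta_n\to\zeta\in N(u)$. Then (9) gives $u=R(f-\zeta)$, and (14) gives $f\in T(u)+\partial\Psi(u)$. Thus $u$ solves Problem 1. The solution is unique by Lemma 3(c), so the whole sequence $u_n$ converges weakly to it.

*Step 6. Proof of (ii).* Let $v_n\in K_n$ with $v_n\to v$. Then $v_n=R_n(Av_n)$, so $v=R(Av)$ by (9). By (14), $0\in\partial\Psi(v)$, and therefore $\Psi(v)=\min\Psi=0$.

Conversely, let $\Psi(v)=0$. Then $0\in\partial\Psi(v)$, so $R(Av)=v$. Put $v_n=R_n(Av)\in K_n$ and $\lambda_n=Av-Av_n$. By (10), $\lambda_n\rightharpoonup0$. Since $0\in K_n$, we have $\langle\lambda_n,v_n\rangle\ge0$. Hence
$$\alpha_A\|v_n-v\|^2\le\langle\lambda_n,v-v_n\rangle\le\langle\lambda_n,v\rangle\to0.$$
This proves that $\{\Psi=0\}=\operatorname{Li}K_n$.

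Now let $u_n$, $\zeta_n$ and $u$ be as in Step 5. If $u_n\to u$, then $u\in\operatorname{Li}K_n$, so $\Psi(u)=0$. If $\Psi(u)=0$, take $v_n\in K_n$ with $v_n\to u$. Then
$$\alpha_A\|u_n-v_n\|^2\le\langle Au_n-Av_n,u_n-v_n\rangle\le\langle f_n-\zeta_n-Av_n,u_n-v_n\rangle.$$
The sequence $f_n-\zeta_n-Av_n$ is relatively compact by (8), and $u_n-v_n\rightharpoonup0$. So the right-hand side tends to zero, and $u_n\to u$.

*Step 7. Proof of (iii).* If $\Psi=I_K$, then (ii) gives strong convergence for every load. By Theorem 5, the sets $K_n$ converge in the sense of Mosco, and their limit is $\operatorname{Li}K_n=K$.

Conversely, suppose that $K_n$ converges to $K$ in the sense of Mosco. Theorem 5 with $\varphi=j=0$, together with (14), gives $\partial\Psi=\partial I_K$. Since $\Psi(0)=0$, it follows that $\Psi=I_K$. □

We write $K_n\rightsquigarrow\Psi$ when $\Psi$ is a compliance functional and (i) holds for the whole sequence. A first consequence is that, for unilateral sets, weak dependence already forces strong dependence.

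**Corollary 10** *Assume (1)–(4) and (6)–(8). Let $K_n$ be unilateral, and let $K$ be nonempty, closed and convex. If $u(K_n,f)\rightharpoonup u(K,f)$ for all $f\in X^*$, then the convergence is strong for all $f$, and $K_n$ converges to $K$ in the sense of Mosco.*

*Proof* Apply Theorem 9 to an arbitrary subsequence. Then $u(\Psi,f)=u(K,f)$ for all $f$, that is,
$$T(u)+\partial\Psi(u)=T(u)+\partial I_K(u)\quad\text{for all }u\in X.$$
The set $T(u)$ is nonempty and bounded, and the two subdifferentials are closed and convex. Comparison of support functions gives $\partial\Psi=\partial I_K$, so $\Psi=I_K$. By Theorem 9(iii), every subsequence thus has a further subsequence converging to $K$ in the sense of Mosco. Hence the whole sequence does, and Theorem 5 applies. □

**Remark 11** The smallness condition (4) is used in Step 5 only for boundedness and uniqueness. Without it, every weak cluster point of a bounded sequence of solutions still solves Problem 1 with the same $\Psi$. Perturbations $A_n\to A$ that are uniform on bounded sets are also covered, provided the solutions $u_n$ stay bounded: one adds $Au_n-A_nu_n$ to the load.

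The next example shows that Theorem 9 does not extend to all convex sets containing the origin.

**Example 12** Let $X=\ell^2$, with orthonormal basis $(h_k)_{k\ge0}$, and let $\varphi=j=0$. Put $A=I+J$, where $Jh_{2k}=h_{2k+1}$ and $Jh_{2k+1}=-h_{2k}$. For $n\ge1$, let
$$K_n=\operatorname{span}\{h_0+h_{2n},\,h_1+h_{2n+1}\}.$$
The orthogonal projection $P_n$ onto $K_n$ commutes with $A$. Hence
$$u(K_n,f)=A^{-1}P_nf\rightharpoonup\tfrac12A^{-1}Pf,$$
where $P$ is the projection onto $E=\operatorname{span}\{h_0,h_1\}$. Suppose that this limit were $u(\Psi,f)$ for a convex $\Psi$. Taking $f=2Au$ would give $Au\in\partial\Psi(u)$ for all $u\in E$. This is impossible, because $A|_E$ is not symmetric.

## 5 Optimal Control Problems

When the constraint sets depend continuously on the control in the sense of Mosco, Theorem 5 can replace the dependence results in the proofs of [13, Theorems 18–21]. Here we assume neither continuity nor compactness in the control that acts on the constraint.

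Let $\mathcal P_{ad}$ be any nonempty set. For each $p\in\mathcal P_{ad}$, let $K(p)$ be a unilateral set and $P(p)\in[0,\infty)$ a cost. Let $\mathcal Q$ be a reflexive Banach space, fix $f\in X^*$, and assume

$$\begin{cases}\text{(a) }\mathcal Q_{ad}\subset\mathcal Q\text{ is nonempty and weakly compact, and }B\in\mathcal L(\mathcal Q,X^*)\text{ is compact};\\ \text{(b) }F\colon\mathcal Q_{ad}\times X\to\mathbb R\text{ is sequentially weakly l.s.c.};\\ \text{(c) }F(q,\cdot)\text{ is sequentially weakly continuous for each }q.\end{cases}\tag{15}$$

The control problem is to minimize
$$J(p,q)=P(p)+F\big(q,u(K(p),f+Bq)\big)\quad\text{over }\mathcal P_{ad}\times\mathcal Q_{ad}.$$
Let $\mathcal R$ be the set of all $\Psi$ such that $K(p_n)\rightsquigarrow\Psi$ for some sequence $p_n$ in $\mathcal P_{ad}$. For $\Psi\in\mathcal R$, put
$$\overline P(\Psi)=\inf\{\liminf P(p_n)\mid K(p_n)\rightsquigarrow\Psi\},\qquad \overline J(\Psi,q)=\overline P(\Psi)+F\big(q,u(\Psi,f+Bq)\big).$$

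**Theorem 13** *Assume (1)–(4), (6)–(8) and (15). Then $\overline J$ attains its minimum on $\mathcal R\times\mathcal Q_{ad}$, and $\min\overline J=\inf J$. Every minimizing sequence $(p_n,q_n)$ of $J$ has a subsequence such that $K(p_n)\rightsquigarrow\Psi^*$ and $q_n\rightharpoonup q^*$, where $(\Psi^*,q^*)$ minimizes $\overline J$.*

*Proof* If $K(p_n)\rightsquigarrow\Psi$ and $q\in\mathcal Q_{ad}$, then (15)(c) gives
$$\inf J\le\liminf J(p_n,q)=\liminf P(p_n)+F\big(q,u(\Psi,f+Bq)\big).$$
Hence $\inf J\le\overline J(\Psi,q)$.

Let $(p_n,q_n)$ be a minimizing sequence. By Theorem 9 and (15)(a), we may assume that $K(p_n)\rightsquigarrow\Psi^*$, $q_n\rightharpoonup q^*$ and $Bq_n\to Bq^*$. The states then converge weakly to $u(\Psi^*,f+Bq^*)$. By (15)(b), $\overline J(\Psi^*,q^*)\le\lim J(p_n,q_n)=\inf J$. □

## 6 Frictional Contact Problem

We now consider the contact model of [13,14]. Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz domain with outer normal $\nu$. Its boundary is divided into disjoint measurable parts $\Gamma_1,\Gamma_2,\Gamma_3$, where $\Gamma_1$ has positive measure. The subscripts $\nu$ and $\tau$ denote normal and tangential components, $\varepsilon(u)$ is the symmetric gradient, and $\mathbb S^d$ is the space of symmetric matrices. A *gap* is any measurable function $g\colon\Gamma_3\to[0,+\infty]$.

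**Problem 14** Given a gap $g$ and $q\in\mathcal Q=L^2(\Gamma_2;\mathbb R^d)$, find a displacement $u$, a stress $\sigma$ and a force $\eta$ such that
$$\begin{aligned}&\sigma=\mathcal A(\varepsilon(u)),\quad\operatorname{Div}\sigma+f_0=0&&\text{in }\Omega,\\ &u=0\ \text{ on }\Gamma_1,\qquad\sigma\nu=f_2+q&&\text{on }\Gamma_2,\\ &u_\nu\le g,\quad\sigma_\nu+\eta\le0,\quad(u_\nu-g)(\sigma_\nu+\eta)=0,\quad\eta\in\partial j_\nu(u_\nu)&&\text{on }\Gamma_3,\\ &|\sigma_\tau|\le F_b(u_\nu),\quad-\sigma_\tau=F_b(u_\nu)\,u_\tau/|u_\tau|\ \text{ if }u_\tau\ne0&&\text{on }\Gamma_3.\end{aligned}$$

Let $V=\{v\in H^1(\Omega;\mathbb R^d)\mid v=0\text{ on }\Gamma_1\}$, with norm $\|\varepsilon(v)\|_{L^2}$. By Korn's inequality, this norm is equivalent to that of $H^1$. Let $\gamma\colon V\to L^2(\Gamma_3;\mathbb R^d)$ be the trace operator, which is compact.

We take $f_0\in L^2(\Omega;\mathbb R^d)$ and $f_2\in\mathcal Q$. The functions $\mathcal A$, $F_b$ and $j_\nu$ are measurable in $x$, and the following conditions hold uniformly in $x$.

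$$\begin{cases}\mathcal A(x,\cdot)\colon\mathbb S^d\to\mathbb S^d\text{ is Lipschitz and strongly monotone with constant }\alpha_{\mathcal A}>0,\ \mathcal A(x,0)=0;\\ F_b(x,\cdot)\colon\mathbb R\to[0,\infty)\text{ is Lipschitz with constant }L_F,\ F_b(x,0)=0.\end{cases}\tag{16}$$

$$\begin{cases}j_\nu(x,\cdot)\text{ is locally Lipschitz},\quad j_\nu(\cdot,0)\in L^1(\Gamma_3),\quad|\partial j_\nu(x,r)|\le\bar c_0+\bar c_1|r|,\\ j_\nu^0(x,r_1;r_2-r_1)+j_\nu^0(x,r_2;r_1-r_2)\le\alpha_\nu|r_1-r_2|^2.\end{cases}\tag{17}$$

$$(L_F+\alpha_\nu)\|\gamma\|^2<\alpha_{\mathcal A}.\tag{18}$$

To these assumptions, which follow [13], we add a geometric condition:

$$\begin{cases}\Gamma_3\text{ is nonempty and relatively open},\quad\overline\Gamma_3\cap\overline\Gamma_1=\emptyset,\\ \nu=\theta\text{ a.e. on }\Gamma_3\text{ for a Lipschitz field }\theta\colon\overline\Omega\to\mathbb R^d.\end{cases}\tag{19}$$

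The last requirement holds, for example, if $\overline\Gamma_3$ lies in a $C^{1,1}$ portion of the boundary. Multiplying by a cutoff function, we may suppose that $\theta=0$ near $\overline\Gamma_1$. By continuity, $|\theta|=1$ on $S:=\overline\Gamma_3$.

Define
$$\langle Au,v\rangle=\int_\Omega\mathcal A(\varepsilon(u))\cdot\varepsilon(v)\,dx,\qquad\varphi(u,v)=\int_{\Gamma_3}F_b(u_\nu)|v_\tau|\,d\Gamma,\qquad j(v)=\int_{\Gamma_3}j_\nu(v_\nu)\,d\Gamma,$$
$$\langle Bq,v\rangle=\int_{\Gamma_2}q\cdot v\,d\Gamma,\qquad\langle f,v\rangle=\int_\Omega f_0\cdot v\,dx+\langle Bf_2,v\rangle,$$
$$K(g)=\{v\in V\mid v_\nu\le g\text{ a.e. on }\Gamma_3\}.$$
The operator $B\colon\mathcal Q\to V^*$ is compact. The weak form of Problem 14, derived in [14], is the following.

**Problem 15** Find $u=u(g,q)\in K(g)$ such that, for all $v\in K(g)$,
$$\langle Au,v-u\rangle+\int_{\Gamma_3}F_b(u_\nu)(|v_\tau|-|u_\tau|)\,d\Gamma+\int_{\Gamma_3}j_\nu^0(u_\nu;v_\nu-u_\nu)\,d\Gamma\ge\langle f+Bq,v-u\rangle.$$

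Let $X_0$ consist of the fields in $V$ that are Lipschitz on $\Omega\cap U$ for some open set $U\supset S$. For such a field, put $\rho v=(v\cdot\theta)|_S$. Thus $\rho_\mu v$ is the normal displacement, defined $\mu$-a.e.

**Theorem 16** *Assume (16)–(19). Then $u(g,q)=u(K(g),f+Bq)$, the sets $K(g)$ are unilateral, and (1)–(4) and (6)–(8) hold with $X=V$.*

*Consequently, every sequence of gaps $g_n$ has a subsequence for which there is a compliance functional*
$$\Psi(v)=\int_SG(x,\rho_\mu v)\,d\mu,$$
*independent of $F_b$, $j_\nu$ and the loads, such that*
$$q_n\rightharpoonup q\quad\Longrightarrow\quad u(g_n,q_n)\rightharpoonup u:=u(\Psi,f+Bq)\ \text{ in }V.$$
*The convergence is strong if and only if $G(x,\rho_\mu u(x))=0$ for $\mu$-a.e. $x$.*

*Proof* *Hypotheses (1)–(4).* Conditions (1) and (2) follow directly from (16), with $\alpha_A=\alpha_{\mathcal A}$ and $\alpha_\varphi=L_F\|\gamma\|^2$. By (17), the function $r\mapsto j_\nu(x,r)+\alpha_\nu r^2/2$ has a monotone generalized gradient, so it is convex. Hence $j$ is the difference of a continuous convex function and a continuous quadratic form. Its Clarke derivative therefore equals its one-sided directional derivative, and dominated convergence gives
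$$j^0(u;v)=\int_{\Gamma_3}j_\nu^0(u_\nu;v_\nu)\,d\Gamma.$$
This identifies Problem 15 with Problem 1, and it gives (3) with $\alpha_j=\alpha_\nu\|\gamma\|^2$. Condition (4) is (18).

*Hypothesis (6).* Let $\chi$ be a smooth function equal to $1$ near $S$ and to $0$ near $\overline\Gamma_1$. Given $v\in V$, take $v_k\in C^\infty(\overline\Omega;\mathbb R^d)$ converging to $v$ in $H^1$. Then $\chi v_k+(1-\chi)v$ lies in $X_0$ and converges to $v$. So $X_0$ is dense.

We have $\rho\theta=1$, and $\hat v=|v\cdot\theta|\,\theta$ satisfies (6)(b). Let $\mathcal D$ be the set of Lipschitz functions $S\to[0,1]$. Extend each $\psi\in\mathcal D$ to a Lipschitz function $\overline\Omega\to[0,1]$, and put $M_\psi v=\psi v$. Then (6)(c) holds. Since $g\ge0$ and the constraint is pointwise, $K(g)$ is unilateral.

*Hypothesis (7).* Let $u_n\rightharpoonup u$ be balanced, and put $\sigma_n=\mathcal A(\varepsilon(u_n))$ and $\sigma=\mathcal A(\varepsilon(u))$. Positive functionals vanish on $C_c^\infty(\Omega;\mathbb R^d)$, because $\rho$ does, and hence they vanish on $H_0^1(\Omega;\mathbb R^d)$. For $0\le\omega\in C_c^\infty(\Omega)$, it follows that
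$$\langle Au_n-Au,\omega(u_n-u)\rangle\to0.$$
Now $\varepsilon(\omega w)=\omega\,\varepsilon(w)+\nabla\omega\odot w$, where $\odot$ is the symmetric tensor product, and $u_n\to u$ in $L^2$. Therefore
$$\alpha_{\mathcal A}\int_\Omega\omega\,|\varepsilon(u_n-u)|^2\,dx\le\int_\Omega\omega\,(\sigma_n-\sigma)\cdot\varepsilon(u_n-u)\,dx\to0.$$
Thus $\varepsilon(u_n)\to\varepsilon(u)$ and $\sigma_n\to\sigma$ in $L^2_{\rm loc}(\Omega)$. Since $\sigma_n$ is bounded in $L^2(\Omega)$, it converges weakly in that space. Hence $Au_n\rightharpoonup Au$.

Let $v_n\rightharpoonup v$ be a second balanced sequence, with stresses $\sigma_n'$. Then
$$\langle Au_n-Av_n,\psi(u_n-v_n)\rangle=\int_\Omega\psi\,(\sigma_n-\sigma_n')\cdot\varepsilon(u_n-v_n)\,dx+\int_\Omega(\sigma_n-\sigma_n')\cdot\big(\nabla\psi\odot(u_n-v_n)\big)\,dx.$$
The first integrand is nonnegative and converges in $L^1_{\rm loc}(\Omega)$, so Fatou's lemma applies to it. The second integral converges, being a product of a weakly and a strongly convergent sequence in $L^2$. This proves (7).

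*Hypothesis (8).* Let $u_n\rightharpoonup u$, $\eta_n\in\partial_2\varphi(u_n,u_n)$ and $\xi_n\in\partial j(u_n)$. By (16) and (17),
$$|\langle\eta_n,w\rangle|+|\langle\xi_n,w\rangle|\le C\|\gamma w\|\quad\text{for all }w\in V,$$
with $C$ independent of $n$. Hence $\eta_n$ and $\xi_n$ lie in the image of a bounded set under the compact operator $\gamma^*$.

Pass to a subsequence along which $\eta_n\to\eta$, $\xi_n\to\xi$, and $\gamma u_n\to\gamma u$ a.e. with a majorant in $L^2$. We can then pass to the limit in
$$\langle\eta_n,v-u_n\rangle\le\varphi(u_n,v)-\varphi(u_n,u_n),\qquad\langle\xi_n,w\rangle\le\int_{\Gamma_3}j_\nu^0(u_{n\nu};w_\nu)\,d\Gamma.$$
For the second inequality we use the upper semicontinuity of $j_\nu^0$ and Fatou's lemma. We find that $\eta+\xi\in N(u)$.

The remaining assertions follow from Theorem 9 and the compactness of $B$. □

In mechanical terms, the rigid obstacle is replaced by a normal compliance law with potential $G$, carried by the measure $\mu$. The friction law and the nonmonotone law are unchanged. We do not determine which pairs $(\mu,G)$ can occur. The next example, based on the construction of [7], shows that $\Psi$ need not be an indicator function.

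**Example 17** Let $\Omega=(0,1)^2$, $\Gamma_3=(0,1)\times\{0\}$, $\Gamma_1=(0,1)\times\{1\}$ and $\theta=(0,-(1-2x_2)^+)$. Put
$$h=\frac1{2n},\qquad r=he^{-n},\qquad z_i=((2i-1)h,0),\quad1\le i\le n.$$
Let $w_n(x)=n^{-1}\log^+(|x-z_i|/r)$ if $|x-z_i|\le h$ for some $i$, and $w_n=1$ elsewhere. Then $\int_\Omega|\nabla w_n|^2dx=\pi$ and $w_n\rightharpoonup1$ in $H^1(\Omega)$. The gaps $g_n=w_n|_{\Gamma_3}$ tend to $1$ weakly in $H^{1/2}(\Gamma_3)$ and strongly in $L^2(\Gamma_3)$. Moreover, $w_n\theta\in K(g_n)$ and $w_n\theta\rightharpoonup\theta$.

We claim that $\operatorname{dist}(\theta,K(g_n))$ is bounded away from zero. Let $v\in K(g_n)$, and let $y$ be the second component of $v-\theta$. Denote by $D_i(s)$ the half-disc in $\Omega$ with centre $z_i$ and radius $s$, and by $I_i(s)$ its diameter. Then $y\ge1$ a.e. on $I_i(r)$.

By the trace and Poincaré inequalities and scaling, the means of $y$ on $I_i(s)$ and on the semicircle of radius $s$ differ by at most $C\|\nabla y\|_{L^2(D_i(s))}$. By radial integration, the means on the semicircles of radii $r$ and $h$ differ by at most $(n/\pi)^{1/2}\|\nabla y\|_{L^2(D_i(h))}$. Hence
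$$1\le n\int_{I_i(h)}y\,d\Gamma+C\sqrt n\,\|\nabla y\|_{L^2(D_i(h))}.$$
Averaging over $i$ and using the Cauchy–Schwarz inequality, we get $1\le C\|v-\theta\|_V$ with $C$ independent of $n$. This proves the claim.

Consequently, no subsequence of $K(g_n)$ converges in the sense of Mosco, and the convergence theorems of [13,18] do not apply. Theorem 16 does apply, and its functional $\Psi$ is not an indicator function, by Theorem 9(iii). By Corollary 10, for some load in $V^*$ the solutions do not converge, even weakly, to the solution with gap $1$.

Despite this, the control problem for the gap can be solved without relaxation for a large class of costs. Fix a gap $g_0$, and let $\mathcal G$ be the set of all gaps $g\ge g_0$, identified when equal a.e. Assume that

$$\begin{cases}H\colon\mathcal G\to[0,+\infty]\text{ satisfies }H(g_0)<\infty,\qquad H(g)\le H(g')\text{ if }g\le g',\\ H(g)\le\liminf H(g_n)\text{ if }g_n\to g\text{ a.e.}\end{cases}\tag{20}$$

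One example is $H(g)=\int_{\Gamma_3}k(g)\,d\Gamma$, where $k\colon[0,\infty]\to[0,\infty]$ is nondecreasing and l.s.c. and the integral is finite at $g_0$. No convexity is needed, and $H=0$ is allowed. Side conditions such as $g\le g_1$ or $\int_{\Gamma_3}g\,d\Gamma\le M$, if satisfied by $g_0$, are included by setting $H=+\infty$ where they fail.

**Theorem 18** *Assume (16)–(20). Let $\mathcal Q_{ad}\subset\mathcal Q$ be nonempty and weakly compact, and let $F\colon\mathcal Q_{ad}\times V\to\mathbb R$ be sequentially weakly l.s.c. Then*
$$H(g)+F\big(q,u(g,q)\big)$$
*attains its minimum on $\mathcal G\times\mathcal Q_{ad}$.*

The idea of rebuilding the obstacle from the state comes from the scalar theory of Adams, Lenhart and Yong [1]; see [4] for another existence theorem for scalar obstacles. No maximum principle is available here, and we use the integral form of $\Psi$ instead.

*Proof* Let $(g_n,q_n)$ be a minimizing sequence, and put $u_n=u(g_n,q_n)$. By Theorem 16, we may assume that $q_n\rightharpoonup q^*$ and $u_n\rightharpoonup u=u(\Psi,f+Bq^*)$, where $\Psi$ is given by $\mu$ and $G$. We may also assume that $u_{n\nu}\to u_\nu$ a.e. on $\Gamma_3$. Put
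$$g^*=\max\{g_0,u_\nu\}\in\mathcal G.$$
We shall prove that $u=u(g^*,q^*)$.

First we record a composition rule. Let $\Phi\colon\mathbb R^2\to\mathbb R$ be Lipschitz, let $v,v'\in V$, and put $w=\Phi(v\cdot\theta,v'\cdot\theta)\,\theta$. Then $w\in V$ and
$$w_\nu=\Phi(v_\nu,v_\nu')\ \text{ a.e. on }\Gamma_3,\qquad\rho_\mu w=\Phi(\rho_\mu v,\rho_\mu v')\ \ \mu\text{-a.e.}\tag{21}$$
This is clear for $v,v'\in X_0$. In general, approximate $v$ and $v'$ in $V$ by elements of $X_0$. The corresponding fields are bounded in $V$ and converge to $w$ in $L^2$, so they converge weakly in $V$. Their images under $\gamma$ and $\rho_\mu$ then converge weakly, while the right-hand sides of (21) converge strongly in $L^2(\Gamma_3)$ and $L^1(\mu)$. This proves (21).

Now let $v\in K(g^*)$, and for $k\in\mathbb N$ put
$$w_k=\min\big\{v\cdot\theta,\ k\,(v\cdot\theta-u\cdot\theta)^+\big\}\,\theta.$$
Where $v_\nu\le u_\nu$, we have $(w_k)_\nu\le0\le g_0$. Where $v_\nu>u_\nu$, the inequality $v_\nu\le g^*$ forces $v_\nu\le g_0$, so again $(w_k)_\nu\le g_0$. Thus $w_k\in K(g_0)\subset K(g_n)$ for all $n$, and Theorem 9(ii) gives $\Psi(w_k)=0$.

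By (21), at $\mu$-almost every point where $\rho_\mu v>\rho_\mu u$, we have $\rho_\mu w_k=\rho_\mu v$ for all large $k$. Hence $G(x,\rho_\mu v)=0$ at almost all such points. At the remaining points, $G(x,\rho_\mu v)\le G(x,\rho_\mu u)$, because $G(x,\cdot)$ is nondecreasing. Therefore
$$\Psi(v)\le\Psi(u)\quad\text{for all }v\in K(g^*).$$
Inserting this in Problem 1 shows that $u\in K(g^*)$ solves Problem 15 with gap $g^*$. Thus $u=u(g^*,q^*)$.

Finally, the gaps $g_n'=\max\{g_0,u_{n\nu}\}$ satisfy $g_n'\le g_n$ and converge to $g^*$ a.e. By (20) and the assumption on $F$,
$$H(g^*)+F(q^*,u)\le\liminf H(g_n)+\liminf F(q_n,u_n)\le\lim\big(H(g_n)+F(q_n,u_n)\big).$$
Hence $(g^*,q^*)$ is optimal. □
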